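\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\I}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The exact order of the worst-case convergence rate for a warm standby system with bounded intensities}

{\small\textbf{Key words:} warm reserve, dependent elements, availability factor, total variation, optimal convergence rate.

\begin{center}\textbf{Abstract}\end{center}
We consider two restorable elements whose failure and repair intensities are arbitrary Borel functions of the full state, including the elapsed times, with values in $[a,b]\subset(0,\infty)$. Zverkina's theorem states that such a system converges to stationarity exponentially fast. We show that the best exponent valid for all these systems equals
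$$a^3b^{-2}\bigl(1+\ln(b/a)\bigr)^2$$
up to absolute constant factors. The bound holds in total variation, with prefactor $2$, for every initial state. Its order cannot be improved even for the availability factor alone. For $n\ge3$ elements under the same assumption, we determine the power of $a/b$ in the worst-case exponent to within $2$.}

\section{Introduction}
\subsection{Motivation}

In reliability calculations the availability factor is usually replaced by its stationary value \cite{GBS}, so one needs to know how soon this replacement becomes accurate. With a warm reserve the elements affect each other. Often the form of this dependence is unknown, and only bounds $0<a\le b<\infty$ on the intensities are available.

Zverkina \cite{Z18} considered this situation for two elements. The main theorem of \cite{Z18} gives a bound $\mathfrak Ke^{-\alpha t}$ in total variation. The constants are to be obtained from a coupling procedure, which is outlined there and described as rough; see also \cite{Z19}. Later work relaxed the assumptions. Veretennikov \cite{V} proved polynomial recurrence when the lower bounds decay with the elapsed times. Coupling schemes based on generalized Lorden inequalities are developed in \cite{Z20,Z23,KZ}; in particular, \cite{Z23} states polynomial and exponential bounds for mixed distributions and delayed switching. To our knowledge, the size of the best exponent has not been determined, even in the setting of \cite{Z18}.

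We keep the assumptions of \cite{Z18} and find the exact order, in terms of $a$ and $b$, of the exponent that can be guaranteed. This requires both an estimate for all systems and a system which converges as slowly as the estimate permits.

\section{Two restorable elements: the Markov chain case}\label{chain}

Suppose first that the intensities do not depend on the elapsed times. The modes of the two elements ($0$ for work, $1$ for repair) then form a Markov chain on the vertices of a square.

Two copies of this chain can be made to meet at rate at least $2a$. If they are adjacent, run them independently: each jumps onto the other at rate at least $a$. If they are opposite, let them jump together to each common neighbour at rate $a$, and make the remaining jumps independently. Hence the availability factor satisfies $|A(t)-A(\infty)|\le e^{-2at}$, whatever $b$ is. The exponent $2a$ is attained: for $n$ initially working elements with all intensities equal to $a$,
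\begin{equation}\label{const}
A(t)=1-2^{-n}(1-e^{-2at})^n .
\end{equation}

We shall see that dependence on the elapsed times changes this answer. The system can use these times to retain information about its initial state.

\section{Restorable elements: intensities depending on elapsed times}
\subsection{Description of the process}

We allow $n\ge2$ elements; the model of \cite{Z18} is $n=2$. The full state is
$$z=(v,x)\in\mathcal X=\{0,1\}^n\times[0,\infty)^n .$$
Here $v_k$ is the mode of element $k$, and its \emph{age} $x_k$ is the time since its last change of mode. Ages grow at unit speed. With intensity $q_k(z)$ element $k$ \emph{switches}: $v_k$ becomes $1-v_k$ and $x_k$ becomes $0$. We denote the resulting state by $\Theta_kz$ and the resulting vector of modes by $v^k$. Thus $q_k$ is the failure intensity if $v_k=0$ and the repair intensity if $v_k=1$.

This defines a piecewise deterministic strong Markov process \cite{D}. Let $P_t(z,\cdot)$ be its transition function. The availability factor $A_z(t)$ is the probability, starting from $z$, that some element works at time $t$.

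\subsection{Assumptions and notation}

Our only assumption is that the $q_k$ are Borel functions and
\begin{equation}\label{ab}
0<a\le q_k(z)\le b<\infty\qquad\text{for all $k$ and $z$}.
\end{equation}
Every system of \cite{Z18} satisfies \eqref{ab}, with $a$ the least of its lower bounds and $b$ the greatest of its upper bounds. Put
$$\e=a/b,\qquad L=\ln(1/\e),\qquad N=\lceil3n/2\rceil,\qquad \|\nu-\nu'\|=\sup_S|\nu(S)-\nu'(S)|.$$
Lebesgue measure is denoted by $|\cdot|$. \emph{In all proofs time is scaled so that $b=1$ and $a=\e$.}

\subsection{Ergodicity}

We begin with an explicit estimate by Doeblin's method. For an application of this method to a single elapsed time, see \cite{CY}.

\begin{lemma}\label{erg}
Under \eqref{ab} there is a unique invariant probability measure $\mathcal P$, and
$$\|P_t(z,\cdot)-\mathcal P\|\le2\exp\bigl(-(2e)^{-n}b\,\e^Nt\bigr)\qquad(z\in\mathcal X,\ t\ge0).$$
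For $n=2$ the right side is at most $2\exp(-a^3t/(30b^2))$.
\end{lemma}

\pf A path with $m$ prescribed switches in $(0,1)$ has density at least $e^{-n}\e^m$ with respect to the switching times. Keep only the paths on which each element switches once or twice. For $y\in(0,1)^n$ this gives
\begin{equation}\label{minor}
P_1\bigl((v,x),\{v'\}\times dy\bigr)\ge e^{-n}\prod_{k:\,v'_k\ne v_k}\e\prod_{k:\,v'_k=v_k}\e^2(1-y_k)\;dy .
\end{equation}
Given two vectors of modes, we can choose $v'$ which agrees with each of them in at most $\lceil n/2\rceil$ places. Both densities in \eqref{minor} are then at least $e^{-n}\e^N\prod_k(1-y_k)$. Hence $\|P_1(z,\cdot)-P_1(z',\cdot)\|\le1-\kappa$ for all $z,z'$, where $\kappa=(2e)^{-n}\e^N$.

So $P_1$ contracts distances between probability measures by the factor $1-\kappa$. Its unique fixed point $\mathcal P$ is invariant for every $P_t$, since $P_t$ commutes with $P_1$. Finally, $(1-\kappa)^{\lfloor t\rfloor}\le2e^{-\kappa t}$. \fin

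\section{Main result}

\begin{theorem}\label{main}
Let $n=2$ and
$$\alpha_*=\frac{a^3}{b^2}\Bigl(1+\ln\frac ba\Bigr)^2 .$$
There are absolute constants $0<c<C<\infty$ such that the following holds for all $0<a\le b<\infty$.
\begin{enumerate}
\item[(i)] For every system satisfying \eqref{ab}, every $z\in\mathcal X$ and every $t\ge0$,
$$\|P_t(z,\cdot)-\mathcal P\|\le2e^{-c\alpha_*t}.$$
\item[(ii)] For some system satisfying \eqref{ab} and some $z$, the difference $A_z(t)-A(\infty)$ is not $O(e^{-C\alpha_*t})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Since $|A_z(t)-A(\infty)|\le\|P_t(z,\cdot)-\mathcal P\|$, we obtain the following.

\begin{corollary}
The supremum of the exponents valid for all two-element systems satisfying \eqref{ab} and all initial states lies in $[c\alpha_*,C\alpha_*]$. This is true both for the total variation distance and for the availability factor, even if the prefactor may depend on the system and on the initial state.
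\end{corollary}

For more elements, the power $N$ in Lemma \ref{erg} cannot be lowered by more than $2$.

\begin{theorem}\label{many}
For each $n\ge3$ there is $C_n<\infty$ such that, for all $0<a\le b<\infty$, some system satisfying \eqref{ab} has an initial state $z$ for which $A_z(t)-A(\infty)$ is not
$$O\bigl(\exp(-C_nb\,\e^{N-2}(1+L)^{N-3}t)\bigr).$$
\end{theorem}

\begin{remark}\rm
The outline in \cite{Z18} estimates the probability of coupling in one cycle by $\pi_1\pi_2\kappa_1$. Here $\kappa_1\ge a/b$, while $\pi_1,\pi_2$ depend only on the lower bounds and on a window length. With $a$ and the window fixed, this would give an exponent of order at least $1/b$, which Theorem \ref{main}(ii) excludes. The difficulty is that making all four residual times equal changes the joint law of the two elements within one copy. The statement of the theorem in \cite{Z18} is unaffected, by Lemma \ref{erg}.
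\end{remark}

\noindent\textbf{Proof of the theorems.} In parts 1--3 we take $n=2$ and prove Theorem \ref{main}(i). Part 1 reduces it to an estimate for time averages, and part 2 contains the main argument. In parts 4--6 we construct the slow systems.

\subparagraph{1. Shifting time.}
The randomization of time by fair coins used below is a classical device, familiar from the zero--two law \cite{OS} and the Mineka coupling (see \cite{Li}).

\begin{lemma}\label{shift}
There is an absolute constant $C_0$ such that $\|P_t(z,\cdot)-P_{t+s}(z,\cdot)\|\le1/8$ for all $z$, all $s\ge0$ and all $t\ge C_0(s+\e^{-2})$.
\end{lemma}

\pf Put $p=e^{-2}\e^2$. By \eqref{minor}, $P_1=pQ+(1-p)Q'$ with Markov kernels $Q,Q'$, where $Q(z,\cdot)$ depends only on $v$. For any five probability vectors $p_0,\dots,p_4$ on the four vertices,
$$\sum_{i<j}\|p_i-p_j\|=10-\sum_v\sum_{i<j}p_i(v)\wedge p_j(v)\le10-\sum_v\Bigl(\sum_ip_i(v)-\max_ip_i(v)\Bigr)\le9 .$$
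Hence, for any five initial laws $\nu_i$, the sum $D_m=\sum_{i<j}\|\nu_iP_m-\nu_jP_m\|$ satisfies $D_{m+1}\le9p+(1-p)D_m$. At $t_0=\lceil1/p\rceil$ we have $D_{t_0}\le9.5$, so two of the five laws have a common part of mass at least $1/20$.

Let $h=s/12>0$ and take $\nu_i=P_{ih}(z,\cdot)$. For each $z$ we obtain indices $0\le i(z)<j(z)\le4$ and a probability measure $\rho_z$ such that
$$P_\Delta(z,\cdot)\ge\rho_z/20\qquad\text{for both }\Delta\in\{t_0+i(z)h,\ t_0+j(z)h\}.$$
Taking the first suitable pair and the normalized minimum of the two measures makes these choices measurable in $z$.

Define a chain $Z_0=z,Z_1,\dots,Z_M$ as follows. At a state $y$, choose one of its two values of $\Delta$ by a fair coin. Independently, declare the step successful with probability $1/20$. Draw the next state from $\rho_y$ if the step is successful, and from $(20P_\Delta(y,\cdot)-\rho_y)/19$ otherwise. Given the past and $\Delta$, the next state has law $P_\Delta(y,\cdot)$. So, if $\Sigma$ is the sum of the $M$ chosen times,
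\begin{equation}\label{rep}
P_t(z,\cdot)=\E\,P_{t-\Sigma}(Z_M,\cdot)\qquad\text{for }t\ge M(t_0+4h).
\end{equation}

Condition on the chain, on the set of successful steps, and on the coins of the other steps. The coins of the $U$ successful steps remain independent and fair. At some $U'\ge U/4$ of these steps, $j-i$ takes the same value $g\in\{1,2,3,4\}$. Thus $\Sigma$ has an independent summand $gh\,\mathrm{Bin}(U',1/2)$.

A unit shift changes this binomial law by its largest atom, which is at most $1/\sqrt{U'}$. Since $s=(12/g)\,gh$, the conditional laws of $\Sigma$ and $\Sigma-s$ are at distance at most $24/\sqrt U$. By \eqref{rep} for $t$ and $t+s$, the distance in the lemma is at most $\E\min(1,24/\sqrt U)$. As $U\sim\mathrm{Bin}(M,1/20)$, this is at most $1/8$ for a sufficiently large absolute constant $M$. \fin

\subparagraph{2. Almost invariant measures.}
We now show that the process cannot have two separate regimes which are both very stable.

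\begin{definition}
A probability measure $\nu$ is $\gamma$-invariant if $\|\nu P_t-\nu\|\le\gamma t$ for all $t\ge0$.
\end{definition}

\begin{lemma}\label{key}
There is an absolute constant $\e_0\in(0,1/e)$ such that, for $\e\le\e_0$ and $\gamma=\e^3L^2/230000$, no two $\gamma$-invariant measures are mutually singular.
\end{lemma}

\pf Suppose that $\nu$ and $\hat\nu$ are $\gamma$-invariant and mutually singular. Throughout, $\e$ is smaller than a suitable absolute constant, the constants in $O(\cdot)$ are absolute, and $\{k,l\}=\{1,2\}$. Hats mark quantities defined from $\hat\nu$. Put
$$\sigma=230\gamma/\e=\e^2L^2/1000,\qquad R=\e^{-1/2}.$$

\emph{Step 1: balance relations.} Let $f:\mathcal X\to[0,1]$ be Lipschitz in the ages, and let $\partial f$ be a bounded Borel version of its derivative along the motion $x\mapsto x+(t,t)$. Dynkin's formula reads
$$P_tf-f=\int_0^tP_s\cL f\,ds,\qquad \cL f=\partial f+\sum_kq_k\,(f\circ\Theta_k-f).$$
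Integrate against $\nu$, divide by $t$ and let $t\to0$. Since $\nu P_s\to\nu$ in total variation,
\begin{equation}\label{bal}
|\nu(\cL f)|\le\gamma .
\end{equation}

We identify a vertex $v$ with the set of states having these modes. Define the flows
$$J_k(v)=\int_vq_k\,d\nu,\qquad J(v)=J_1(v)+J_2(v),\qquad I(v)=J_1(v^1)+J_2(v^2).$$
Then $\e\nu(v)\le J_k(v)\le\nu(v)$, and \eqref{bal} with $f=\I_v$ gives $|I(v)-J(v)|\le\gamma$.

For a Borel set $B$ with $0<|B|<\infty$, the function $f=\I_v\,|B\cap[0,x_k]|/|B|$ gives $\nu(v,\,x_k\in B)\le(J(v)+\gamma)|B|$. So $\nu(v,\,x_k\in dr)$ has a Borel density $m_k(v,r)$, and
\begin{equation}\label{up}
m_k(v,r)\le J(v)+\gamma .
\end{equation}
Relations between densities are understood almost everywhere. Let $g_k(v,r)$ be the density of the measure $B\mapsto\int_{v,\,x_k\in B}q_l\,d\nu$. It describes the switches of element $l$ at age $r$ of element $k$, and $\e m_k\le g_k\le m_k$.

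For $f=\I_v\psi(x_k)$, \eqref{bal} implies
$$\psi(0)J_k(v^k)+\int(\psi'-2\psi)(y)\,m_k(v,y)\,dy\le\gamma .$$
Take $\psi(y)=e^{-2(r-y)}$ on $[s,r]$, falling linearly to zero on adjacent intervals whose length tends to zero. If $s=0$, only the right interval is used. With the convention $m_k(v,0)=J_k(v^k)$, Lebesgue differentiation gives
\begin{equation}\label{prop}
m_k(v,r)\ge e^{-2(r-s)}m_k(v,s)-\gamma
\end{equation}
for $s=0$ and for almost every $s>0$, and almost every $r>s$.

Next take $f=(\I_v+\I_{v^l})\psi(x_k)$, where $\psi$ rises linearly from $0$ to $1$ on a short interval ending at $r>0$. Switches of $l$ preserve $f$, and switches of $k$ make it zero. In the limit,
\begin{equation}\label{low}
m_k(v,r)+m_k(v^l,r)\ge\e\,\nu(v,\,x_k>r)-\gamma .
\end{equation}
All these relations hold for $\hat\nu$ as well.

\emph{Step 2: consequences of singularity.} Fix $v$ and $k$. Let $\Omega$ be the image of the measure $(g_k\wedge\hat g_k)(v,r)\,dr\,ds$, $0<s<1$, under the map sending $(r,s)$ to the state with modes $v^l$ and ages $x_k=r+s$, $x_l=s$. Decomposing according to the time $1-s$ of the last switch, we get for every Borel set $S$
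$$\nu P_1(S)\ge e^{-2}\int_0^1ds\int_vq_l(z)\,\I_S(\Theta_lz+s)\,\nu P_{1-s}(dz)\ge e^{-2}\Omega(S)-\gamma ,$$
where $+s$ increases both ages by $s$. Thus $\nu(S)\ge e^{-2}\Omega(S)-2\gamma$, and likewise for $\hat\nu$. Choosing $S$ with $\nu(S)=\hat\nu(S^c)=0$ yields
\begin{equation}\label{over}
\e\int(m_k\wedge\hat m_k)(v,r)\,dr\le\int(g_k\wedge\hat g_k)(v,r)\,dr\le4e^2\gamma\le30\gamma .
\end{equation}
Inequality \eqref{prop} also holds for $m_k\wedge\hat m_k$. Integrate it over $r\in(s,s+1)$ and use $e^2(30\gamma/\e+\gamma)\le\sigma$. For all $v$ and $k$ we obtain
\begin{equation}\label{excl}
m_k(v,s)\wedge\hat m_k(v,s)\le\sigma,\qquad J_k(v)\wedge\hat J_k(v)\le\sigma .
\end{equation}

\emph{Step 3: the measures concentrate at opposite vertices.} Choose $u$ with $\nu(u)\ge1/4$. Let $w$ be the opposite vertex, so that $u^k=w^l$. Since $J_k(u)\ge\e/4>\sigma$, \eqref{excl} gives $\hat J_k(u)\le\sigma$ for both $k$, and then $\hat I(u)\le3\sigma$. Hence
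$$\hat\nu(u)\le\sigma/\e,\qquad\hat\nu(u^1)+\hat\nu(u^2)\le3\sigma/\e,\qquad\hat\nu(w)\ge1-4\sigma/\e\ge1/4 .$$
Every conclusion therefore remains true when $(\nu,u)$ and $(\hat\nu,w)$ are exchanged. In particular, $J(w)\le2\sigma$.

By \eqref{up}, $\hat m_k(w,r)\le\hat I(w)+2\gamma\le4\sigma/\e$. Since $R\sigma/\e\to0$, we have $\hat\nu(w,\,x_k>R)\ge3/4$, and \eqref{low} gives
\begin{equation}\label{sum}
\hat m_k(w,r)+\hat m_k(w^l,r)\ge\e/2\qquad(r\le R).
\end{equation}
Define
$$H_k=\{r\in[0,R]:\hat m_k(w,r)<\e/4\},\qquad G_k=[0,R]\setminus H_k .$$
For $r\in G_k$, \eqref{excl} gives $g_k(w,r)\le m_k(w,r)\le\sigma<\hat m_k(w,r)$, while $\hat g_k(w,r)\ge\e^2/4$. So \eqref{over} implies
\begin{equation}\label{good}
\nu(w,\,x_k\in G_k)\le\sigma,\qquad\int_{G_k}g_k(w,r)\,dr\le30\gamma\,(1+4\sigma/\e^2)=O(\e^3L^4).
\end{equation}
Thus, at ages up to $R$, the measure $\nu$ can leave $w$ essentially only through the sets $H_k$. We show that these sets are too short for this.

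\emph{Step 4: the intermediate vertices carry little mass at small ages.} For $r\le L/4$, \eqref{prop} with $s=0$ gives $m_k(u^k,r)\ge\e^{3/2}/4-\gamma>\sigma$. Hence $\hat m_k(w^l,r)\le\sigma$, and by \eqref{sum} almost all of $[0,L/4]$ lies in $G_k$.

Apply \eqref{bal} to $f=\I_w\,(1-4\max(x_1,x_2)/L)_+$. A switch of $l$ from $\{u^k,\,x_k\le L/8\}$ raises $f$ by at least $1/2$. Using \eqref{good}, we get
$$\frac\e2\,\nu(u^k,\,x_k\le L/8)\le\gamma+\frac4L\,\nu(w,\,x_1\le L/4)+\sum_{i=1}^2\int_0^{L/4}g_i(w,r)\,dr\le\frac{5\sigma}L .$$
Exchanging the measures and the indices gives
\begin{equation}\label{mid}
\hat\nu(w^l,\,x_l\le L/8)\le\e L/100 .
\end{equation}

\emph{Step 5: $|H_k|\le L/10$.} Assume $|H_k|>0$, and apply \eqref{bal} for $\hat\nu$ to
$$f=\I_{w^l}\,\min(1,8x_l/L)\;\frac{|H_k\cap[x_k,\infty)|}{|H_k|}.$$
Entries into $w^l$ from $w$ have $x_l=0$ and contribute nothing. Entries from $u$ contribute at most $\hat J_k(u)\le\sigma$, and exits contribute a nonpositive amount. Therefore, by \eqref{mid},
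$$\frac{\hat\nu(w^l,\ x_l>L/8,\ x_k\in H_k)}{|H_k|}\le\frac8L\cdot\frac{\e L}{100}+\sigma+\gamma\le\frac\e8 .$$
By \eqref{sum}, $\hat m_k(w^l,r)\ge\e/4$ on $H_k$. Using \eqref{mid} once more,
$$\frac\e4|H_k|\le\hat\nu(w^l,\,x_k\in H_k)\le\frac{\e L}{100}+\frac\e8|H_k| ,$$
which proves the claim.

\emph{Step 6: contradiction.} Apply \eqref{bal} for $\nu$ to
$$f=\I_w\Bigl(1-\frac{\max(x_1,x_2)}R\Bigr)_+\exp\Bigl(-\sum_k|H_k\cap[x_k,\infty)|\Bigr).$$
On $w$ we have $\partial f\ge f\sum_k\I_{H_k}(x_k)-R^{-1}\I_{\{x_1\le R\}}$. Since $q_l\le1$, the first term compensates the loss from switches of $l$ whenever $x_k\in H_k$. So on $w$
$$\cL f\ge-R^{-1}\I_{\{x_1\le R\}}-q_2\I_{G_1}(x_1)-q_1\I_{G_2}(x_2).$$
Outside $w$ we have $\cL f\ge0$. On the set $\{u^1,\,x_1\le1\}$, Step 5 gives $\cL f\ge\e\cdot\e^{1/5}/2$. By \eqref{prop}, this set has $\nu$-measure at least $\e/40$. Finally, \eqref{good}, \eqref{up} and $J(w)\le2\sigma$ give $\nu(w,\,x_1\le R)\le\sigma+3\sigma|H_1|$. Altogether,
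$$\frac{\e^{11/5}}{80}\le\gamma+\frac{\sigma(1+L)}R+O(\e^3L^4)=O(\e^{5/2}L^3).$$
This is false for small $\e$. \fin

\subparagraph{3. Proof of Theorem \ref{main}(i).}
For $\e>\e_0$ the logarithm is bounded, and Lemma \ref{erg} suffices. Let $\e\le\e_0$, take $\gamma$ from Lemma \ref{key}, and put
$$T=8/\gamma,\qquad\bar P_z=\frac1T\int_0^TP_s(z,\cdot)\,ds .$$
Suppose that $\delta=\|\bar P_z-\bar P_{z'}\|\ge1/4$ for some $z,z'$. Write $\phi=\bar P_z-\bar P_{z'}=\delta(\nu-\hat\nu)$, where $\nu,\hat\nu$ are probability measures and $\nu(B)=\hat\nu(B^c)=1$ for some set $B$. Since $\|\bar P_yP_t-\bar P_y\|\le t/T$ for every $y$, each Borel set $S$ satisfies
$$\delta\nu(S)=\phi(S\cap B)\le\phi P_t(S\cap B)+2t/T\le\delta\,\nu P_t(S)+2t/T .$$
Hence $\nu$ is $\gamma$-invariant, and by symmetry so is $\hat\nu$. This contradicts Lemma \ref{key}, so $\delta<1/4$ for all $z,z'$.

Let $t_1=C_0(T+\e^{-2})\le9C_0/\gamma$. Lemma \ref{shift} gives $\|P_{t_1}(z,\cdot)-\bar P_zP_{t_1}\|\le1/8$. Consequently $\|P_{t_1}(z,\cdot)-P_{t_1}(z',\cdot)\|\le1/2$ for all $z,z'$, and
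$$\|P_t(z,\cdot)-\mathcal P\|\le2^{-\lfloor t/t_1\rfloor}\le2\exp\Bigl(-\frac{\gamma t\ln2}{9C_0}\Bigr).$$
Since $(1+L)^2\le4L^2$, assertion (i) follows. \fin

\subparagraph{4. Systems governed by a rule.}
We regard slow convergence as the storage of one bit in the presence of noise. This viewpoint is well known for interacting particle systems; see, e.g., \cite{Ts}. Here the errors are corrected with the help of the ages.

Fix an integer $F\ge1$ and let $\e$ be small. \emph{From now on times and ages are measured in units of $4FL$.} A \emph{rule} is a Borel prescription which, in each state, commands at most one element to switch. It defines a system as follows.
\begin{itemize}
\item Each element switches at the points of its own Poisson process of rate $\eta=4FL\e$. These switches are called \emph{faults}.
\item An independent Poisson \emph{clock} rings at rate $4FL(1-\e)$. At each ring the current command, if there is one, is executed.
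\end{itemize}
In the previous time scale all intensities equal $\e$ or $1$, so \eqref{ab} holds.

The clock is \emph{regular} on a time interval if it rings in every open subinterval of length $1$. We ignore null events, such as a fault coinciding with a ring. For a number $M$, let $\cR_i$ be the set of states with all modes equal to $i$ and all ages at least $M$. Put $\cR=\cR_0\cup\cR_1$.

\begin{lemma}\label{slow}
Suppose that a rule and numbers $M,T\ge1$, all independent of $\e$, have the following properties.
\begin{enumerate}
\item[(a)] The rule is unchanged when all modes are reversed. It gives no command in $\cR$. For a start in $\cR$ and given faults and rings, the commands do not depend on the initial ages.
\item[(b)] From any state, $\cR$ is reached by time $T$ if the clock is regular and there are no faults on $(0,T]$.
\item[(c)] Suppose that $\cR_0$ is left by a fault at time $0$, the clock is regular on $[0,FT]$, and $[0,FT]$ contains at most $F$ faults in all. Then the first return to $\cR$, which by (b) occurs by time $FT$, is to $\cR_0$.
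\end{enumerate}
Then there is $C'$, independent of $\e$, such that for every sufficiently small $\e$ and some $z\in\cR$ the difference $A_z(t)-A(\infty)$ is not $O(\exp(-C'\eta^{F+1}t))$.
\end{lemma}

\pf Constants in this proof do not depend on $\e$. An interval of length $1/2$ contains no ring with probability at most $e^{-FL}\le\eta^F$. The probability of $F$ faults in $(0,FT]$ is $O(\eta^F)$. So the hypotheses of (c) fail with probability $O(\eta^F)$. By (b), from every state $\cR$ is reached within time $T$ with probability at least $1/2$. Thus its hitting time has a geometric tail, uniformly in the state and in $\e$.

Start in $\cR_0$. Let $\xi$ be the time of the first fault and $\tau$ the length of the ensuing excursion from $\cR$. Put $\chi=1$ if the excursion ends in $\cR_0$, and $\chi=-1$ otherwise. By (a), $\xi$ is exponential with rate $n\eta$ and independent of $(\tau,\chi)$. By (c) and the Markov property at time $FT$ after the fault, uniformly in $0\le s\le\eta$,
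$$\E[e^{s\tau};\,\chi=-1]=O(\eta^F),\qquad\E\,\tau e^{s\tau}=O(1).$$
The function $\Phi(s)=\E\,\chi e^{s(\xi+\tau)}$ is continuous on $[0,\eta]$ and satisfies
$$\Phi(0)\le1,\qquad\Phi(s)\ge\frac{n\eta}{n\eta-s}\,(1-C_1\eta^F)$$
for some constant $C_1$. Hence $\Phi(\beta)=1$ for some $\beta\in[0,nC_1\eta^{F+1}]$.

Let $Y_t$ equal $1$ if all elements work at time $t$, $-1$ if all are under repair, and $0$ otherwise. For $z_i\in\cR_i$, symmetry gives $D(t):=A_{z_0}(t)-A_{z_1}(t)=\E Y_t$. By (a) and the strong Markov property,
$$D(t)=\E[Y_t;\,t<\xi+\tau]+\E[\chi D(t-\xi-\tau);\,t\ge\xi+\tau].$$
Suppose that $D(t)=O(e^{-\alpha t})$ with $\alpha>\beta$. Multiply this equation by $e^{\beta t}$ and integrate. Since $\Phi(\beta)=1$, the terms containing $D$ cancel, leaving
$$0=\E\int_0^{\xi+\tau}e^{\beta t}Y_t\,dt\ge\frac{1-n\eta\,\E\,\tau e^{\beta\tau}}{n\eta-\beta}>0 .$$
So the conclusion holds for $z_0$ or for $z_1$, with $C'=2nC_1$. \fin

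In the original time scale, the exponent in Lemma \ref{slow} is a constant multiple of $b\,\e^{F+1}L^F$. For $\e$ bounded away from zero, example \eqref{const} proves Theorems \ref{main}(ii) and \ref{many} once $C$ and $C_n$ are large enough. It remains to find a rule with $F=2$ for $n=2$, and a rule with $F=N-3$ for $n\ge3$.

\subparagraph{5. A rule for two elements.}
Take $M=5$ and put $d=x_2-x_1$. This difference is constant between switches. A switch of element 1 sets $d=x_2$, and a switch of element 2 sets $d=-x_1$. We divide the states into four types and give each state a label, which is the stored bit.
\begin{center}
\begin{tabular}{c|l|l|c}
Type&States&Command&Label\\\hline
I&$v_1=v_2$, \ $d\notin[-3,1]$&switch 1 if $2<x_2<3$&$v_2$\\
II&$v_1=v_2$, \ $d\in[-3,1]$&switch 1 if $3<x_2<4$&$1-v_2$\\
III&$v_1\ne v_2$, \ $d\in[0,3]\cup[4,\infty)$&switch 1 if $x_2>4$&$v_2$\\
IV&$v_1\ne v_2$, \ $d\in(-\infty,0)\cup(3,4)$&switch 2 if $x_1>3$&$1-v_2$
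\end{tabular}
\end{center}

\emph{Property (a).} The symmetry and the absence of commands in $\cR$ are clear. After a start in $\cR$, while exactly one element has been switched, the other has age at least $5$ and $|d|\ge5$. The table does not distinguish between such values, apart from the sign of $d$. Once both elements have been switched, the initial ages are erased.

\emph{Property (b).} Executed commands change the type as follows:
$$\mathrm{II}\to\mathrm{IV},\qquad\mathrm{IV}\to\mathrm I,\qquad\mathrm I\to\mathrm{III},\qquad\mathrm{III}\to\mathrm I .$$
Each of these transitions preserves the label. After the last one $x_2>4$, and there are no more commands. With a regular clock and no faults, types IV and III are left within times $4$ and $5$. Types II and I are left within times $4$ and $3$, or never. So by time $16$ switching has stopped and the modes agree, and we may take $T=21$.

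\emph{Property (c).} Call the following states \emph{safe}.
\begin{center}
\begin{tabular}{l|c|c}
Safe states&After a fault of 1&After a fault of 2\\\hline
type I with $x_2\notin(3,4)$&III&IV\\
type III with $x_2>1$, $x_1\le3$&I&II\\
type IV with $x_2\le1$, $x_1>3$&II&I
\end{tabular}
\end{center}
In all six cases the fault preserves the label. If it leads to type II, then $x_2\le1$ just after it.

Follow the path from the first fault until the second, with a regular clock.
\begin{itemize}
\item If element 1 fails, the state has type III, label $0$ and $x_2\ge5$. While $x_1<1$, it passes to type I with $x_2>4$.
\item If element 2 fails, the state has type IV, label $0$ and $x_1\ge5$. While $x_2<1$, it passes to type I, and $x_2$ is reset to $0$. At some $x_2\in(2,3)$ it passes to type III with $d\in(2,3)$. At some $x_2\in(4,5)$, hence with $x_1<3$, it returns to type I.
\end{itemize}
All states on these paths are safe. Thus a second fault before the return to $\cR$ preserves the label $0$, and so do all later commands. If type II is entered, it is left before $x_2=4$. Therefore $\cR$ is reached in type I with label $0$, that is, in $\cR_0$. This proves Theorem \ref{main}(ii). \fin

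\subparagraph{6. A rule for $n\ge3$ elements.}
Take $F=N-3$ and $M=3n+F+1$. Call an element \emph{old} if its age is at least $M$. Equal ages are ordered by index.

If there is an old element, the label is the mode of the oldest element. If there is none and $n\ge5$, the label is the less frequent of the two modes ($v_1$ in case of a tie). If there is none and $n\le4$, no command is given. Let $W$ be the set of elements whose mode differs from the label. Let $V$ be the set of the remaining elements which are not old. The rule is:
\begin{itemize}
\item if $W=\emptyset$, give no command;
\item if $W\ne\emptyset$ and $|V|\le1$, switch the oldest member of $W$;
\item if $W\ne\emptyset$ and $|V|\ge2$, switch the youngest member of $V$.
\end{itemize}
Here $|V|$ is the number of members of $V$.

\emph{Property (a).} The rule is symmetric and gives no command in $\cR$. After a start in $\cR_i$, as long as some elements have not been switched, the label is $i$ and these elements lie in neither $W$ nor $V$. So their ages play no role.

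\emph{Property (b).} Let the clock be regular, with no faults. Some element is old by time $M+1$. This is clear for $n\le4$. For $n\ge5$, from the first ring and as long as no element is old, $V$ is a nonempty strict minority, the label is constant, and the oldest member of $V$ is not switched.

Once an old element exists, the label stays constant, and old elements with that mode are never switched. Outside $\cR$, the set $V$ is nonempty or becomes so at the next ring, and its oldest member is left alone until it is old. So the number of old elements whose mode is the label grows within time $M+1$. We may take $T=n(M+1)$.

\emph{Property (c).} Run the rule on $[0,FT]$ with the label held at $0$. It suffices to show that the true label along this path is always $0$, for then it is the true path.

Consider a stay of element $k$ in mode $1$. During it every ring executes a command. At most $n-1$ commands switch other members of $W$, since each such member is older than $k$ before the command and younger afterwards. The commands to members of $V$ lower $|V|$, which is raised only by commands to $W$ and by faults. So there are at most $n+(n-1)+F$ of them. The stay thus contains fewer than $3n+F$ rings, and $k$ does not become old during it. Hence all old elements have mode $0$.

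Now suppose that at some time no element is old. Then every element has been switched, and its first switch was a fault from mode $0$ to mode $1$. This requires $F\ge n$, so $n\ge5$, and at most $F-n$ faults have led from mode $1$ to mode $0$. A command never raises $|V|$ above $2$. Therefore
$$|V|\le2+F-n=\lceil n/2\rceil-1<n/2 ,$$
and $0$ is the less frequent mode. This proves Theorem \ref{many}. \fin

\section{Conclusion}

For two elements with intensities in $[a,b]$, the availability factor converges with exponent at least $2a$ if the intensities ignore the elapsed times. If they may depend on these times, the worst-case exponent has exact order $a^3b^{-2}(1+\ln(b/a))^2$.

This optimality concerns the whole class \eqref{ab}. A particular system, or a class with separate bounds for failures and repairs, may converge faster. We have not optimized or evaluated $c$ and $C$, and for moderate $b/a$ the explicit bound of Lemma \ref{erg} is the one to use. For $n\ge3$, the exact power of $a/b$ between $\lceil3n/2\rceil-2$ and $\lceil3n/2\rceil$ is not determined here.

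\end{document}
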